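# Tracking a Dynamic Leader under Byzantine Attacks: The Optimal Error Exponent for Local MSR-Type Controllers Is Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the worst-case error in resilient dynamic leader-follower consensus grows with the number $N$ of normal followers. The setting is that of Yuan and Ishii: $(f+1)$-robust following graphs, $l$-hop relays, $f$-local Byzantine agents, and disturbances with a known positive bound, with $f,l\ge1$ fixed. We consider MSR-type controllers. These transmit only their states, are time-invariant and piecewise continuous in relative values, may have bounded and arbitrarily initialized memory, and steer with finite gain toward the values retained by the mean subsequence reduced (MSR) filter. For such controllers with only local topology information, the optimal growth exponent is five: a memoryless rule has error $O(N^5)$, and no design has error $O(N^\kappa)$ with $\kappa<5$. Odd MSR-type controllers of bounded gain have exponential worst-case error even when tuned to the graph. Finally, the controller of Yuan and Ishii, with one term per retained message, has worst-case error $(N!)^l$ up to a factor exponential in $N$. Its stated factorial bound therefore fails for $l\ge2$.

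## 1 Introduction

Resilient consensus protocols let the normal agents of a multi-agent system (MAS) coordinate while some of their neighbors lie. Many of them are MSR algorithms, in which an agent discards extreme values and moves toward the remaining ones (Dolev et al. (1986); LeBlanc et al. (2013)). When the leader moves or the agents are disturbed, a residual error remains. For applications such as formation control, the growth of this error with the network size matters as much as convergence.

Rezaee et al. (2021) obtained ultimately bounded errors on $(2f+1)$-robust leader-follower graphs. Using multi-hop relays (Su and Vaidya (2017); Yuan and Ishii (2022)), Yuan and Ishii (2025) treated the larger class of $(f+1)$-robust following graphs. Their stated error bound is $\epsilon\sum_{h=1}^N h!$, where $\epsilon$ is a controller parameter, and they propose the design of dynamics with smaller errors as future work. Usevitch and Panagou (2019) achieve exact tracking without disturbances, but they flood a separate reference signal through the network between state updates. For fault-free networks, scaling limits are known for linear feedback (Bamieh et al. (2012); Herman et al. (2015)) and for the speed of memoryless averaging (Olshevsky and Tsitsiklis (2011)). These limits do not cover general nonlinear resilient controllers.

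In this paper, we determine how far the factorial bound can be lowered within the MSR approach. We define a class of *MSR-type* controllers that contains the controller of Yuan and Ishii (2025) and allows general nonlinearities and bounded memory. We make three contributions.

First, we show that the optimal exponent is five when the agents know only their $l$-hop topology, as in that work. An explicit rule has error $O(N^5)$ (Theorem 1). Conversely, for every local MSR-type design and every $\kappa<5$, the worst-case error exceeds $N^\kappa$ for infinitely many $N$ (Theorem 2).

Second, our rule treats upward and downward deviations differently, and we show why. On a family of robust following graphs, all odd MSR-type controllers of bounded gain have exponential error, even with full knowledge of the graph (Theorem 3). On the graphs of Rezaee et al. (2021), the same knowledge gives linear error. The weaker graph condition thus has an exponential cost for these controllers.

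Third, the existing controller, summing over retained messages as in its algorithm, has worst-case error $(N!)^l$ up to an exponential factor (Theorem 4). Its first-order errors are bounded, but the stated bound does not hold once relays are used.

The lower bounds in Theorems 2–4 need a nonzero disturbance bound and are worst cases over initial conditions. They hold even for a leader at rest. Protocols outside our class can have smaller errors; see Remark 2.

Section 2 gives the model and Section 3 the graph constructions. Sections 4 and 5 treat first-order and second-order agents. Section 6 works out an example, and Section 7 closes the paper.

## 2 Preliminaries and Problem Settings

### 2.1 Graph Notions

Fix integers $f,l\ge1$. In a digraph $\mathcal G=(\mathcal V,\mathcal E)$, node $i$ *hears* node $j$ if $(j,i)\in\mathcal E$. Paths have distinct nodes. Paths ending at $i$ are *independent* if any two share only $i$. The set of nodes that reach $i$ in at most $l$ hops is $\mathcal N_i^{l-}$.

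At each time, node $i$ receives one message along each path of at most $l$ hops ending at $i$. Its own state counts as a message. A *cover* of a set of messages is a set of nodes other than $i$ that meets all their paths.

### 2.2 System Model and Resilient Controllers

The nodes are a secure leader $d$ and its followers. The *direct* followers hear $d$ and know that it is the leader. A normal follower obeys

$$x_i[k+1]=x_i[k]+Tu_i[k]+T\sigma_i[k],\qquad |\sigma_i[k]|\le\overline\sigma, \tag{1}$$

and the leader satisfies $|x_d[k+1]-x_d[k]|\le T\overline v_d$. The bounds $\overline v_d$ and $\overline\sigma>0$ are known. We write

$$e_i=x_i-x_d,\qquad \delta=T(\overline v_d+\overline\sigma).$$

Normal nodes send their own states and relay other messages unchanged.

The multi-hop MSR filter works as follows. A non-direct follower lists the messages above $x_i$ from the largest downward, breaking ties by a fixed order of the paths. It removes the longest initial segment that has a cover of size at most $f$. It treats the messages below $x_i$ symmetrically. A direct follower retains only $x_i$ and $x_d$.

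Let $m_i\le x_i\le M_i$ be the smallest and largest retained values. For a non-direct follower, the following facts and their mirror images are immediate.

- **(F1)** If the messages above some $c\ge x_i$ have a cover of size at most $f$, then $M_i\le c$.
- **(F2)** If $f+1$ independent paths carry values at least $c$, then $M_i\ge c$.

The controller of Yuan and Ishii (2025, Eqs. (3) and (7)) is

$$u_i=-\frac{\alpha}{n_i}\phi_i-\theta\,\mathrm{sat}_\epsilon(\phi_i),\qquad \phi_i=\sum_{\text{retained messages}}(x_i-\text{value}). \tag{2}$$

Here $\mathrm{sat}_\epsilon(\phi)$ is $\phi/\epsilon$ clipped to $[-1,1]$, and $n_i$ is the number of retained messages, with $n_i=1$ for direct followers. Their parameter conditions imply $T\theta>\delta$ and $0<\alpha T<1$, which is all that we use.

**Definition 1** *(MSR-type controllers).* Let $r_i$ be the vector of all received values minus $x_i$, indexed by paths. A controller

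$$Tu_i[k]=F_i(\xi_i[k],r_i[k]),\qquad \xi_i[k+1]=\Gamma_i(\xi_i[k],r_i[k]),$$

with finite-dimensional (possibly absent) memory $\xi_i$, is of *MSR type with gain* $K>0$ if:

- **(C1)** $K(m_i-x_i)\le Tu_i\le K(M_i-x_i)$ always holds.
- **(C2)** $F_i$ and $\Gamma_i$ are continuous on each set where the ordering of the entries of $r_i$, including ties, is fixed.
- **(C3)** For each bounded set of vectors $r_i$, there is a nonempty compact convex set $\Xi$ with $\Gamma_i(\Xi,r_i)\subseteq\Xi$ for all of them.

It is *odd* if $F_i$ and $\Gamma_i$ change sign when both arguments do.

Condition (C2) permits the jumps caused by trimming, and (C3) permits stable filters and saturated integrators. The controller may inspect discarded messages as well as retained ones.

**Definition 2** *(Local designs).* A design is *local* if the controller of a node is determined by the model constants and its paths of at most $l$ hops in both directions. It may use the position of the leader on these paths and the relative order of their node indices, but not the numerical indices. The gain may depend on the same data.

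Controller (2) is local, odd and of MSR type. Its gain is at most $T(\alpha+\theta\overline n/\epsilon)$ if the node receives $\overline n$ messages.

### 2.3 Adversary Model

A set $\mathcal A$ of followers is Byzantine. Its members may change the values, but not the paths, of the messages that they send or relay, and may treat different neighbors differently. The remaining nodes form the normal set $\mathcal N$. The set $\mathcal A$ is *$f$-local*, that is, $|\mathcal N_i^{l-}\cap\mathcal A|\le f$ for all $i\in\mathcal N$.

For a given design, let $E(N)$ be the supremum of

$$\limsup_{k\to\infty}\ \max_{i\in\mathcal N}|e_i[k]|.$$

The supremum is over all $(f+1)$-robust following graphs (defined next) and $f$-local sets leaving at most $N$ normal followers. It is also over all attacks, leader motions, disturbances, initial states and initial memories.

**Problem 1.** Find the least value of $\limsup_{N\to\infty}\log E(N)/\log N$ over local MSR-type designs.

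Constants in $O(\cdot)$ may depend on the model constants and the design.

## 3 Robust Following Graphs

### 3.1 Depth

Given an $f$-local set, assign *depth* $h(d)=0$ to the leader and depth $1$ to the normal direct followers. For $h=1,2,\dots$, assign depth $h+1$ to each unassigned normal follower that has $f+1$ independent paths of at most $l$ hops from followers of depth at most $h$, using normal followers only.

**Definition 3.** $\mathcal G$ is an *$(f+1)$-robust following graph with $l$ hops* if, for every $f$-local set, all normal followers have finite depth.

Yuan and Ishii (2025) require instead that every nonempty set $\mathcal S$ of normal non-direct followers contain a node with $f+1$ such paths from outside $\mathcal S$. The two definitions agree. In one direction, take a node of least depth in $\mathcal S$. In the other, let $\mathcal S$ be the set of nodes never assigned.

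Let $D$ be the largest depth, so that $D\le N$.

**Lemma 1.** *For each normal follower $i$, the interval $[m_i,M_i]$ lies in the convex hull of the normal states. Moreover, $m_i\le x_j$ and $M_i\ge x_{j'}$ for some normal nodes $j,j'$ of depth less than $h(i)$.*

**Proof:** This is clear for direct followers. For the others, the messages outside the hull are covered by $\mathcal A\cap\mathcal N_i^{l-}$, so (F1) gives the first claim. Applying (F2) to the paths that define $h(i)$ gives the second. ∎

### 3.2 Graphs That Hide the Direction of the Leader

We now build graphs in which certain nodes see two values and cannot tell which one comes from the leader's side.

A *register* has $2f+1$ *inputs*, which are nodes outside it, and a *core* of $4f$ nodes that all hear one another. If $l=1$, every core node hears every input. If $l\ge2$, each input has $f+1$ private *lines*. A line is a directed path of $l-1$ new *relay nodes*, of which the first hears the input and the last is heard by the whole core. Every relay node also hears the whole core. Thus, within a register, each input is exactly $l$ hops from the core.

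**Lemma 2.** *Suppose that all normal nodes of a register have state $c$, and that Byzantine nodes write the value $c$ in everything they pass to its nodes. If at most $f$ normal inputs lie above $c$ and at most $f$ lie below $c$, then $m_i=M_i=c$ at every normal node $i$ of the register.*

**Proof:** A message with a value other than $c$ must come from outside the register, and its last entry must be from a normal input. At a core node, that input is the source of the message, since it is $l$ hops away. Hence the messages above $c$ are covered by at most $f$ inputs, and likewise below. At a relay node, the last entry is from the input of its own line, since the other inputs are more than $l$ hops away. That single input covers all such messages. Now apply (F1). ∎

For $H\ge1$, define $\mathcal G_H$ as follows. Start with a core $X_0$ of $4f$ direct followers that all hear one another. Registers $X_1,\dots,X_H$ are specified below. Split the core of each $X_h$ into halves $P_h^1,P_h^2$ of size $2f$, and fix subsets $B_h^s\subset P_h^s$ of size $f$. Fix a core node $\tau$ of $X_H$. Stage $h=1,\dots,H$ consists of:

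1. two registers $S_h^1,S_h^2$, called *switches*, where $S_h^s$ has inputs $P_{h-1}^s\cup\{\tau\}$;
2. a single node $\mu_h$, the *comparator*, which hears both switch cores;
3. a register $Y_h$ with inputs $B_{h-1}^1\cup B_{h-1}^2\cup\{\mu_h\}$;
4. the register $X_h$, whose inputs are $2f+1$ core nodes of $Y_h$.

The nodes of every stage are indexed in the same order. The graph has $\Theta(H)$ nodes.

**Lemma 3.** *$\mathcal G_H$ is an $(f+1)$-robust following graph with $l$ hops. For any $s_1,\dots,s_H\in\{1,2\}$, the set $\bigcup_{h=1}^H B_{h-1}^{s_h}$ is $f$-local.*

**Proof:** Take any $f$-local set. If a register has a normal core node $i$, then the register and its inputs lie in $\mathcal N_i^{l-}$ and so contain at most $f$ faulty nodes. In particular, each normal input has a fault-free connection to $i$. Therefore:

$(*)$ A register with a normal core node has at least $f+1$ normal inputs. If $f+1$ of them have finite depth, so do all its normal core nodes.

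We show by induction that the normal core nodes of $X_h$ have finite depth. This holds for $h=0$. Assume it for $h-1$.

Suppose that $\mu_h$ is normal. Then each switch core has at least $3f\ge f+1$ normal nodes. By $(*)$, the core of $X_{h-1}$ contains a normal node, and hence at most $f$ faulty ones. One half $P_{h-1}^s$ thus has at most $\lfloor f/2\rfloor\le f-1$ faulty nodes and at least $f+1$ normal ones. By $(*)$, the normal core nodes of $S_h^s$ have finite depth, and so does $\mu_h$.

Whether or not $\mu_h$ is normal, all normal inputs of $Y_h$ now have finite depth. Applying $(*)$ to $Y_h$ and then to $X_h$ completes the induction.

It follows that all normal inputs of all switches have finite depth, so $(*)$ handles the remaining core nodes. Each normal relay node hears at least $f+1$ normal core nodes. This proves the first claim.

For $h<H$, every node reachable in at most $l$ hops from the core of $X_h$ lies in $X_h\cup S_{h+1}^1\cup S_{h+1}^2\cup Y_{h+1}$. These sets are disjoint for different $h$, which proves the second claim. ∎

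## 4 Tracking Errors in First-Order MASs

Fix $\Delta>\delta$ and let $\lambda_j=2^{2^j}$ for $j\ge0$. Let $\psi$ be the continuous piecewise linear function with $\psi(0)=0$ and slope

$$\begin{cases}1/2&\text{on }[0,\lambda_0\Delta],\\ 1&\text{on }[\lambda_j\Delta,\lambda_{j+1}\Delta],\ j\text{ even},\\ 0&\text{on }[\lambda_j\Delta,\lambda_{j+1}\Delta],\ j\text{ odd}.\end{cases}$$

**Update Rule 1.** Each normal follower applies the filter and chooses $u_i$ so that

$$x_i+Tu_i=\Phi(m_i,M_i):=m_i+\psi(M_i-m_i). \tag{3}$$

This design is local, memoryless and of MSR type with gain $1$. For small spreads it is the midpoint rule. As the spread grows, it favors the maximum and the minimum in turn, on scales that are repeatedly squared. Asymmetric thresholds on the extreme offsets are familiar from gradient clock synchronization (Locher and Wattenhofer (2006); Lenzen et al. (2010)). The squaring is the doubling strategy of online bidding (Chrobak et al. (2008)), applied to logarithms.

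### 4.1 Convergence Analysis

**Theorem 1.** *On an $(f+1)$-robust following graph with $l$ hops and an $f$-local Byzantine set, Update Rule 1 gives, from any initial state and after finitely many steps,*

$$|e_i[k]|\le(D^5+4D)\Delta,\qquad i\in\mathcal N .$$

*In particular, $E(N)\le(N^5+4N)\Delta$.*

**Proof:** We first derive a convergence criterion and then verify it.

**Step 1:** For numbers $w_0\ge\dots\ge w_D=0$, define

$$V[k]=\max_{i\in\mathcal N}\big(e_i[k]+w_{h(i)}\big)\ge w_0 .$$

By Lemma 1, a follower of depth $h$ satisfies

$$M_i-x_d\le V,\qquad m_i-x_d\le V-w_{h-1}. \tag{4}$$

Suppose that, for some $\gamma>0$, all normal followers always satisfy

$$e_i[k+1]+w_{h(i)}\le V[k]-\gamma. \tag{5}$$

Then $V[k+1]\le\max\{w_0,V[k]-\gamma\}$. Hence $e_i\le w_0$ for all $i\in\mathcal N$ after finitely many steps.

**Step 2:** Let $\chi(w)=w-\psi(w)$. Both $\psi$ and $\chi$ are nondecreasing. Since

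$$\Phi(m,M)=m+\psi(M-m)=M-\chi(M-m),$$

the map $\Phi$ is nondecreasing in each argument.

Let $\lambda$ be the least $\lambda_j>D$ with $j$ odd. As $\psi$ is constant on $[\lambda\Delta,\lambda^2\Delta]$, we have $\psi(w)\le\lambda\Delta$ for all $w\le\lambda^2\Delta$. Take $w_h=(D-h)(\lambda+1)\Delta$. Then $w_0<\lambda^2\Delta$, and (4) gives

$$e_i[k+1]\le\Phi(V-w_{h-1},V)+\delta\le V-w_{h-1}+\lambda\Delta+\delta=V-w_h-(\Delta-\delta).$$

This is (5), so eventually $e_i\le D(\lambda+1)\Delta$.

**Step 3:** Negating all values interchanges $\psi$ and $\chi$. The same argument therefore bounds $-e_i$, with $j$ even. In either case, minimality gives $\lambda\le4$ or $\lambda=\lambda_{j-2}^4\le D^4$. Thus $D(\lambda+1)\le D^5+4D$. ∎

**Remark 1.** With a resting leader and no disturbances, the rule gives exact asymptotic consensus. Indeed, (5) then holds with $w_h=(2^{D-h+1}-2)\gamma$ for every sufficiently small $\gamma>0$, and likewise for the negated values.

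### 4.2 Optimality of the Exponent

**Theorem 2.** *Let $f,l\ge1$ and $\overline\sigma>0$. For every local MSR-type design and every $\kappa<5$, we have $E(N)>N^\kappa$ for infinitely many $N$. Hence the answer to Problem 1 is $5$.*

We prepare the proof with two lemmas about $\mathcal G_H$, neither of which needs locality. Let $K$ bound the gains of the comparators, and put $\eta=T\overline\sigma/K$.

Apart from its own state, all messages at $\mu_h$ originate and travel within its two switches, because their inputs are $l+1$ hops away. Call $(a,b)\in[0,\infty)^2$ a *rest pair* of $\mu_h$ if the following holds for one of the two ways of assigning the values $x+a$ and $x-b$ to the switches: some initial memory and admissible disturbance keep $\mu_h$ at $x$ forever. This property does not depend on $x$.

**Lemma 4.** *Every pair with $a,b\le\eta$ is a rest pair. For every $w\ge2\eta$, there is a rest pair with $a+b=w$.*

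**Proof:** If $a,b\le\eta$, then (C1) gives $|u|\le\overline\sigma$, so the disturbance can cancel the input.

For the second claim, let $I=[\eta,w-\eta]$. For $b\in I$, let $r(b)$ be the comparator's vector of relative values when the first switch holds $x+w-b$ and the second holds $x-b$. The ordering of its entries does not depend on $b$. Take $\Xi$ from (C3), and let $\Pi$ be the projection onto $I$. By (C2), the map

$$(\xi,b)\mapsto\Big(\Gamma(\xi,r(b)),\ \Pi\big(b+F(\xi,r(b))\big)\Big)$$

is a continuous self-map of $\Xi\times I$. By Brouwer's theorem it has a fixed point.

If $F>0$ there, then $w-b=\eta$, and (C1) gives $F\le K\eta$. If $F<0$, then $b=\eta$, and (C1) gives $F\ge-K\eta$. In all cases $|F|\le T\overline\sigma$, so a constant disturbance cancels the input. ∎

**Lemma 5.** *Let $0=z_0<z_1<\dots<z_H$. Suppose that, for each $t=0,\dots,H-1$, the comparator $\mu_{H-t}$ has a rest pair with*

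$$b\ge(z_{t+1}-z_t)\eta,\qquad a+b\le z_{t+1}\eta. \tag{6}$$

*Then there is an execution in which $\tau$ is normal and $e_\tau=z_H\eta$ forever. If (6) holds at every stage with $a$ and $b$ interchanged, there is one with $e_\tau=-z_H\eta$.*

**Proof:** Put $c_h=(z_H-z_{H-h})\eta$. Keep the leader at $0$, place $X_0$ at $0$, and place $X_h$ and $Y_h$ at $c_h$.

At stage $h$, let $S_h^s$ be the switch assigned the higher value by the rest pair. Place it at $c_{h-1}+a+b$, the other switch at $c_{h-1}$, and $\mu_h$ at $c_{h-1}+b$. Make $B_{h-1}^s$ Byzantine. The resulting set is $f$-local by Lemma 3. Whenever a Byzantine node passes a message to a register, it writes the value of that register.

Condition (6) says that

$$c_{h-1}<c_h\le c_{h-1}+b\le c_{h-1}+a+b\le c_H.$$

The hypothesis of Lemma 2 holds for each register:

- The normal inputs of $S_h^s$ are $f$ nodes below it and the node $\tau$, which is not below it.
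- All inputs of the other switch, except $\tau$, agree with it.
- The normal inputs of $Y_h$ are $f$ nodes below it and the node $\mu_h$, which is not below it.
- All inputs of $X_h$ agree with it.

By Lemma 2 and (C1), all normal register nodes have zero input, whatever their memories. So do the normal direct followers. We leave these nodes undisturbed and keep the comparators at rest. The normal states then never change.

For the second statement, use the reflected placement. The Byzantine nodes are then chosen among the inputs of the switch assigned the lower value. ∎

**Proof of Theorem 2:** We extract two integer sequences from the design and show that they cannot both grow slowly.

**Step 1:** By locality, all comparators in all the graphs $\mathcal G_H$ run the same controller. For integers $z,y\ge0$, define

$$p(z)=\sup\{n\in\mathbb Z_{>0}:\text{some rest pair has } b\ge n\eta,\ a+b\le(z+n)\eta\},$$

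$$q(y)=\sup\{n\in\mathbb Z_{>0}:\text{some rest pair has } a\ge n\eta,\ a+b\le(y+n)\eta\}.$$

These functions are nondecreasing, and they are at least $1$ by Lemma 4. For $z,y\ge1$, that lemma also gives a rest pair with $a+b=(z+y)\eta$. It has $b\ge y\eta$ or $a\ge z\eta$. Therefore

$$p(z)\ge y\quad\text{or}\quad q(y)\ge z. \tag{7}$$

Suppose that the theorem fails. Since $E$ is nondecreasing, it is then finite everywhere, and $E(N)=O(N^\kappa)$ for some $\kappa\in(2,5)$.

If $p(z)=\infty$, apply Lemma 5 with $z$ unit increments followed by one arbitrarily large increment. The error on $\mathcal G_{z+1}$ is then unbounded. Thus $p$ is finite, and likewise $q$. Define $z_0=y_0=0$ and

$$z_{t+1}=z_t+p_t,\quad p_t=p(z_t),\qquad y_{t+1}=y_t+q_t,\quad q_t=q(y_t).$$

By Lemma 5, the worst-case error on $\mathcal G_H$ is at least $\eta\max\{z_H,y_H\}$. The increments are nondecreasing, so $tp_t\le z_{2t}$ and $tq_t\le y_{2t}$. Hence there is a constant $C$ with

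$$z_t,y_t\le Ct^\kappa,\qquad p_t,q_t\le Ct^{\kappa-1},\qquad t\ge1. \tag{8}$$

**Step 2:** Fix $\beta\in(\kappa-1,4)$. We claim that there is $U\ge2$ such that, whenever $z_t\ge U$, some $j\ge1$ satisfies

$$y_j\le p_t,\qquad y_j/q_j\ge z_t^{1/\beta}. \tag{9}$$

By symmetry, the same then holds with the two sequences interchanged.

Let $J$ be the least index with $y_J>p_t$. By (7) and (8),

$$z_t\le q_J\le CJ^{\kappa-1},$$

so $J$ is large when $z_t$ is. Moreover,

$$\prod_{j=1}^{J-1}\Big(1+\frac{q_j}{y_j}\Big)=\frac{y_J}{y_1}\le CJ^\kappa .$$

Thus some $j$ with $1\le j<J$ has $q_j/y_j\le C'(\ln J)/J$, where $C'$ is a constant. Since $(\kappa-1)/\beta<1$, for large $J$ we obtain

$$y_j/q_j\ge(CJ^{\kappa-1})^{1/\beta}\ge z_t^{1/\beta}.$$

Also $y_j\le p_t$ by the minimality of $J$. This proves (9).

**Step 3:** Fix $n\ge3$ and start from a term $W_0=z_t\ge U^{\beta^n}$. Apply the claim $n$ times, alternating between the sequences. This produces terms $W_0,\dots,W_n$, whose increments $R_0,\dots,R_n\ge1$ in their own sequences satisfy

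$$W_{j+1}\le R_j,\qquad W_{j+1}/R_{j+1}\ge W_j^{1/\beta}.$$

The second inequality keeps all the terms at least $U$, so each application is valid.

Put $\Lambda_j=\ln W_j>0$. For $0\le j\le n-2$,

$$\Lambda_{j+1}\ge\Lambda_j/\beta+\Lambda_{j+2}\ge2\sqrt{\Lambda_j\Lambda_{j+2}/\beta}. \tag{10}$$

The ratios $\rho_j=\Lambda_{j+1}/\Lambda_j$ are all at least $1/\beta$. By (10), $\rho_1\le1$ and $\rho_{j+1}\le(\beta/4)\rho_j$. Hence

$$1/\beta\le\rho_{n-1}\le(\beta/4)^{n-2},$$

which is false for large $n$. ∎

Recurrence (10) is the one behind the optimal ratio $4$ in deterministic online bidding (Chrobak et al. (2008)). Here it forces exponent $4$ for the error added by one stage, and accumulation over the stages adds $1$.

**Remark 2.** Condition (C1) cannot be dropped. Consider the rule $x_i+Tu_i=m_i+\Delta$, a filtered form of biased min-consensus (Zhang and Li (2017)). It satisfies (5) with $w_h=2(D-h)\Delta$, and with $w_h=0$ for the negated values. Its error is therefore eventually at most $2D\Delta$. However, an agent using it moves away even when all values agree with its own, so exact consensus is not an equilibrium.

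### 4.3 Odd Controllers with Knowledge of the Topology

One might try to keep a symmetric controller and instead tune weights or ignore harmful edges. The next result shows that this does not give a polynomial bound.

**Theorem 3.** *Let $f,l\ge1$ and $\overline\sigma>0$. Let the followers of $\mathcal G_H$ run any odd MSR-type controllers of gain at most $K$, chosen individually with full knowledge of $\mathcal G_H$. Then the worst-case error is at least $2^{H-1}T\overline\sigma/K$, which is exponential in the number of agents for fixed $K$.*

**Proof:** If $(a,b)$ is a rest pair of an odd controller, then negating the memory and the disturbance shows that $(b,a)$ is one too. By Lemma 4, for every $w\ge2\eta$ each comparator thus has a rest pair with $a+b=w$ and $b\ge w/2$. It also has the rest pair $(0,\eta)$. Hence (6) holds with $z_t=2^{t-1}$ for $t\ge1$, and Lemma 5 applies. ∎

**Remark 3.** On a $(2f+1)$-robust leader-follower graph, the followers can be ordered so that each non-direct one hears $2f+1$ earlier ones. This is the acyclic structure used by Mitra and Sundaram (2019). Let each move to the median of these values, and let the direct followers move to $x_d$. This design is odd and of MSR type with gain $1$. Each median lies between two earlier normal states, so the error is eventually at most $N\delta$. In $\mathcal G_H$, by contrast, the useful edges depend on where the adversaries are.

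### 4.4 Worst-Case Error of the Existing Controller

**Theorem 4.** *Let $f,l\ge1$ and $\overline\sigma>0$, and fix parameters with $T\theta>\delta$ and $0<\alpha T<1$. Then controller (2) satisfies*

$$\big|\ln E(N)-l\ln N!\big|=O(N).$$

*In particular, for $l\ge2$ and large $N$, its error can remain above $\epsilon\sum_{h=1}^Nh!$ forever.*

**Proof:** *(Upper bound)* A normal node has at most $N+f+1$ nodes in $\mathcal N_i^{l-}$, so $n_i\le\overline n:=(N+f+1)^l$. Use Step 1 of the proof of Theorem 1 with

$$s_0=\frac{2T\theta}{1-\alpha T},\qquad w_{h-1}=\overline n(w_h+s_0)+\epsilon .$$

For a follower of depth $h$, let $s=V-w_h-e_i\ge0$. By (4), or by $\phi_i=e_i$ for a direct follower,

$$\phi_i\ge w_{h-1}-n_i(w_h+s)\ge\epsilon+n_i(s_0-s).$$

If $s\le s_0$, then $u_i\le-\theta$. If $s>s_0$, then $u_i\le\alpha s+\theta$, and so

$$e_i[k+1]+w_h\le V-(1-\alpha T)s+T\theta+\delta .$$

In both cases, (5) holds with $\gamma=T\theta-\delta$. The negated errors are handled in the same way. Thus $E(N)\le(s_0+\epsilon)N\overline n^N\le(N!)^le^{O(N)}$.

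*(Lower bound)* We construct an equilibrium in three steps. The graph refines the familiar chain with backward edges that gives long hitting times in digraphs.

**Step 1:** Put $g=f+1$ and $L=lg$, and take $n>2L+1$. The direct followers are a set $B$ of $f$ nodes and nodes numbered $-f,\dots,0$. They hear only the leader. Each node $t=1,\dots,n$ hears:

- (a) all nodes of $B$;
- (b) the $f$ nodes $t-g,\dots,t-2$;
- (c) every $s\ne t$ with $t-1+(l-1)g\le s\le n$.

If $t-1+(l-1)g>n$, call $t$ *exceptional* and let it hear $t-1$ in place of (c).

Node $t$ has $2f+1$ independent paths of at most $l$ hops from $B$ and from lower-numbered nodes. They are the edges (a) and (b), together with the path

$$t-1,\quad t-1+g,\quad\dots,\quad t-1+(l-1)g,\quad t, \tag{11}$$

which is replaced by the edge $(t-1,t)$ if $t$ is exceptional. If $t$ is normal, an $f$-local set meets at most $f$ of these paths. By induction on $t$, the graph satisfies Definition 3.

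**Step 2:** Let $\mathcal A=B$, so that $N=n+g$, and put $n'=n-2L$. Keep the leader at $0$. Consider states $c_t$ with

$$c_{-f}=\dots=c_0=0<c_1<\dots<c_{n'}=\dots=c_n .$$

Every message through $B$ is given the value $c_n+1$. By (a), any cover of these messages contains $B$. Hence they are exactly the messages removed from above.

Regard the leader as a second node numbered $-1$. Every edge between numbered nodes then raises the number by at most $g$. So a path to $t$ that avoids $B$, has at most $l$ hops, and ends with an edge of type (c) starts at a number at least $t-1$. For nonexceptional $t$, the messages below $c_{t-1}$ are therefore covered by the $f$ nodes in (b) and are removed. An exceptional node receives fault-free messages only from numbers at least $t-L>n'$. Consequently, $\phi_t=0$ for all $t>n'$.

Now let $1\le t\le n'$. Applying (F2) to (b) and (11) shows that some number $\nu_t\ge1$ of messages with value $c_{t-1}$ are retained. Their paths use only numbers in $[t-L,t+L]$, so $\nu_t\le C:=(2L+2)^l$. The number $\nu_t$ depends only on the ordering of the values, which we have fixed.

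Let $\pi_{st}$ count the paths of at most $l$ hops from $s$ to $t$, and put $z_t=c_n-c_t$. Then

$$\phi_t=\nu_t(z_{t-1}-z_t)-\sum_{s>t}\pi_{st}(z_t-z_s). \tag{12}$$

**Step 3:** Set $z_t=0$ for $t\ge n'$ and

$$z_{n'-1}=\frac{\overline\sigma}{C(\alpha+\theta/\epsilon)} .$$

Then $|u_{n'}|\le\overline\sigma$, so a disturbance at node $n'$ cancels its input. For $t=n'-1,\dots,1$, define $z_{t-1}$ by setting (12) to zero.

Since $\pi_{nt}\ge1$, induction gives $z_{t-1}\ge(1+1/C)z_t$. Thus the states $c_t=z_0-z_t$ have the assumed ordering and form an equilibrium with one disturbed node. The same inequality gives $z_t-z_s\ge z_t/(C+1)$ for $s>t$.

Any $l$ of the nodes $t+L,t+2L,\dots$, taken in decreasing order, form a path to $t$ by (c). Hence, for $1\le t<n'$,

$$\frac{z_{t-1}}{z_t}\ge1+\frac1{C(C+1)}\binom{\lfloor(n-t)/L\rfloor}{l}\ge\omega\,(n-t)^l,$$

where $\omega>0$ depends only on $f$ and $l$. Multiplying these inequalities gives

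$$e_n=z_0\ge z_{n'-1}\,\omega^{n'-1}\left(\frac{(n-1)!}{(2L)!}\right)^l\ge(N!)^le^{-O(N)}.$$

The last claim of the theorem follows from $\sum_{h=1}^Nh!\le2N!$. ∎

**Remark 4.** The proof in Yuan and Ishii (2025) counts one term of $\phi_i$ per agent, whereas Eq. (3) of their algorithm has one term per retained message. With relays, $j$ agents can produce on the order of $j^l$ messages. Theorem 4 concerns the algorithm as specified by that equation.

## 5 Tracking Errors in Second-Order MASs

Now let the followers obey

$$x_i[k+1]=x_i[k]+Tv_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k]+T\sigma_i[k].$$

As in Yuan and Ishii (2025), agents exchange only positions, each may use its own velocity, and the leader's speed is at most $\overline v_d$. Call a controller MSR-type if its restriction to $v_i=0$ satisfies Definition 1.

**Update Rule 2.** Fix $\Delta>2T\overline v_d+T^2\overline\sigma$, and let $T^2u_i=\Phi(m_i,M_i)-x_i-2Tv_i$.

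**Proposition 1.** *Update Rule 2 satisfies the bound of Theorem 1. Theorems 2 and 3 hold for second-order MSR-type controllers, so the optimal exponent for local designs is again $5$. The lower bound of Theorem 4 holds for the second-order controller of Yuan and Ishii (2025), which is (2) with an added linear velocity damping term.*

**Proof:** Update Rule 2 is local and of MSR type with gain $1/T$. It gives

$$x_i[k+2]=\Phi(m_i[k],M_i[k])+T^2\sigma_i[k].$$

The proof of Theorem 1 therefore applies to the even and odd times separately, with $\delta=2T\overline v_d+T^2\overline\sigma$.

In every execution used for the lower bounds, the leader rests and $u_i+\sigma_i=0$ at each normal follower. With zero initial velocities, these are also executions of the second-order system. ∎

## 6 Numerical Example

The following values are calculated from the formulas above. We use the first-order simulation parameters of Yuan and Ishii (2025): $f=2$, $T=0.01$, $\overline v_d=4.5$, $\overline\sigma=1$, $\alpha=1$, $\theta=6$ and $\epsilon=0.1$.

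Take the graph in the proof of Theorem 4 with $l=1$, and let $B$ send values above all normal states. This time there are no disturbances, and the leader moves at velocity $-4.5$.

If $c_0<c_1<\dots<c_n$, node $t$ retains its own value, one value $c_{t-1}$, and the values of nodes $t+1,\dots,n$. It keeps pace with the leader when

$$\phi_t=\frac{4.5}{60+1/n_t}\in\Big[\frac{4.5}{61},\ \epsilon\Big).$$

The direct followers keep pace with error $4.5/61$. Solving these equations from $t=n$ downward gives a steady motion. Its $h$-th gap from the top, $G_h$, satisfies

$$G_h\ge\frac{4.5}{61}+\sum_{j<h}jG_j,\qquad\text{so}\qquad G_h\ge\frac{4.5}{61}\,h!.$$

The graph has $D=n+1$. For Update Rule 1 with $\Delta=0.06$ and $D\le15$, the proof of Theorem 1 gives the bound $257D\Delta$ under all admissible leader motions, disturbances and messages from $B$.

| Followers | $n$ | Steady error of controller (2) | Guarantee for Update Rule 1 |
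|---|---|---|---|
| 15 | 10 | more than $2.9\times10^5$ | less than $170$ |
| 19 | 14 | more than $6.9\times10^9$ | less than $232$ |

## 7 Conclusion

On robust following graphs with a known positive disturbance bound, the optimal error exponent of local MSR-type controllers is five for every fixed $f,l\ge1$. A memoryless asymmetric rule attains it, and neither longer relays nor bounded memory lowers it. Odd MSR-type controllers of bounded gain have exponential worst-case error even on a known graph. The existing multi-hop controller has error $(N!)^l$ up to an exponential factor.

Our general lower bounds rely on disturbances and on stationary executions that need not be stable. The optimal exponent without disturbances, or from zero initial error, remains open.

## References

Bamieh, B., Jovanović, M. R., Mitra, P., and Patterson, S. (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Trans. Automatic Control*, 57(9).

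Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50(4).

Dolev, D., Lynch, N. A., Pinter, S. S., Stark, E. W., and Weihl, W. E. (1986). Reaching approximate agreement in the presence of faults. *J. ACM*, 33(3).

Herman, I., Martinec, D., Hurák, Z., and Šebek, M. (2015). Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon. *IEEE Trans. Automatic Control*, 60(8).

LeBlanc, H. J., Zhang, H., Koutsoukos, X., and Sundaram, S. (2013). Resilient asymptotic consensus in robust networks. *IEEE J. Selected Areas in Communications*, 31(4).

Lenzen, C., Locher, T., and Wattenhofer, R. (2010). Tight bounds for clock synchronization. *J. ACM*, 57(2).

Locher, T., and Wattenhofer, R. (2006). Oblivious gradient clock synchronization. *Proc. DISC*.

Mitra, A., and Sundaram, S. (2019). Byzantine-resilient distributed observers for LTI systems. *Automatica*, 108.

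Olshevsky, A., and Tsitsiklis, J. N. (2011). A lower bound for distributed averaging algorithms on the line graph. *IEEE Trans. Automatic Control*, 56(11).

Rezaee, H., Parisini, T., and Polycarpou, M. M. (2021). Resiliency in dynamic leader-follower multiagent systems. *Automatica*, 125.

Su, L., and Vaidya, N. H. (2017). Reaching approximate Byzantine consensus with multi-hop communication. *Information and Computation*, 255.

Usevitch, J., and Panagou, D. (2019). Resilient leader-follower consensus with time-varying leaders in discrete-time systems. arXiv:1906.08254.

Yuan, L., and Ishii, H. (2022). Resilient consensus with multi-hop communication. arXiv:2201.03214.

Yuan, L., and Ishii, H. (2025). Dynamic leader-follower consensus with adversaries: A multi-hop relay approach. arXiv:2511.19327.

Zhang, Y., and Li, S. (2017). Distributed biased min-consensus with applications to shortest path planning. *IEEE Trans. Automatic Control*, 62(10).
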